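# Every infinitesimally rigid formation in the plane or in space is locally stabilized by some orientation with positive gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In directed formation control, each distance is regulated by only one of its two agents, and the gradient-like law can be unstable. We prove that every infinitesimally rigid target in dimension at most three has an orientation and positive edge gains that make this law locally exponentially stable. Both are computed from the target in polynomially many arithmetic operations. A planar example shows that unit gains do not suffice and that the orientation must depend on the target. For minimally rigid graphs in the plane, we also prove that an orientation is admissible exactly when it has a stable target.

*Keywords:* formation control; directed sensing; rigidity theory; diagonal stabilization

## 1. Introduction

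When both ends of every edge act on its length error, the local theory of distance-based formation control is complete. The gradient controller of Krick et al. (2009) stabilizes a regular target if and only if the graph is rigid. This controller needs two measurements per edge, and a small disagreement between them typically sets the formation in permanent motion (Mou et al., 2016). It is therefore natural to give each edge to one endpoint, and to let every agent descend the errors it has been given.

No counterpart of the undirected theorem has been available for this *directed* controller. Theran et al. (2025) gave a test for its local stability and showed that stability depends on the target as well as on the orientation. In particular, persistence (Hendrickx et al., 2007) does not guarantee it. They introduced admissibility as a necessary condition and asked for a classification of the admissible orientations. Theran et al. (2026) proved an exact spectral criterion, settled the acyclic case, and showed that every rigid graph has an admissible orientation. They also gave a semidefinite program that returns stabilizing edge gains when it is feasible. Earlier, Yu et al. (2009) and Summers et al. (2011) stabilized generic minimally persistent formations in the plane. Their gains are matrices with no sign restriction, so an agent need not descend its own errors.

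These results leave open whether a given rigid formation can be stabilized by the directed controller at all. Acyclic designs cannot answer this. For the triangular prism in the plane, or the octahedron in space, every admissible orientation has a directed cycle.

We answer the question in the plane and in space. At every regular target, a locally stabilizing orientation with positive gains exists if and only if the graph is rigid (Theorem 1). The design is computed offline from the target, and its execution is distributed. Our proof works in a larger class of linear constraint systems, which is closed under removing a fast constraint and under removing a slow agent (Section 3). The main step selects the edges of the slow agent, using a covering of the projective line by three arcs.

Section 4 shows, in the plane, that the gains cannot be taken equal to one and that the orientation cannot be chosen before the target (Theorem 3). Section 5 classifies the admissible orientations of minimally rigid graphs in the plane, and shows that each has an open set of stable targets (Theorem 4).

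*Notations:* The image and rank of a matrix $A$ are $\mathrm{Im}\,A$ and $\mathrm{rk}\,A$, and $A\succ0$ means that $A$ is symmetric positive definite. For $x,y\in\mathbb R^2$, $[x,y]$ is the determinant with columns $x,y$. Eigenvalues are counted with multiplicity. A square matrix is *nested positive* if, for some ordering of its index set, all leading principal minors are positive. The empty matrix is nested positive.

## 2. The Directed Formation Control Problem

Consider $n\ge d+1$ agents $\dot p_i=u_i$ in $\mathbb R^d$ and a simple graph $\mathcal G=(\mathcal V,\mathcal E)$. The distance map is $F(p)=(\|p_i-p_j\|^2)_{ij\in\mathcal E}$. Its differential is $2R(p)$, where row $ij$ of the rigidity matrix $R(p)$ has $p_i-p_j$ in block $i$, $p_j-p_i$ in block $j$, and zeros elsewhere. The target is $p^*$, and we put
$$m^*=F(p^*),\qquad N=dn-\tbinom{d+1}{2}.$$

The rank of $R(p)$ never exceeds $N$. The graph is *$d$-rigid* if rank $N$ is attained, and *minimally $d$-rigid* if in addition $|\mathcal E|=N$. A configuration is *regular* if it maximizes the rank of $R$. By Asimow and Roth (1978), if $p^*$ is regular, then $\mathcal G$ is $d$-rigid exactly when all $q$ near $p^*$ with $F(q)=m^*$ are congruent to $p^*$.

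**Assumption 1.** The framework $(\mathcal G,p^*)$ is infinitesimally rigid, that is, $\mathrm{rk}\,R(p^*)=N$.

### 2.1 The directed control law

Given an orientation of $\mathcal G$ and gains $k_{ij}>0$, the directed controller is
$$u_i=\sum_{j:\ i\to j}k_{ij}\big(\|p_i-p_j\|^2-m^*_{ij}\big)(p_j-p_i).\tag{1}$$
Agent $i$ follows the negative gradient of the weighted squared errors of its outgoing edges. It needs no communication and no common frame. Unit gains give the law of Theran et al. (2025).

Let $\overrightarrow R(p)$ be obtained from $R(p)$ by keeping, in each row, only the block of the tail. With $K=\mathrm{diag}(k_e)$, the closed loop is
$$\dot p=-\overrightarrow R(p)^\top K\,(F(p)-m^*).\tag{2}$$

We call (1) *stable at $p^*$* if it is locally exponentially stable in the following sense. There are $C,c>0$ such that every solution with $p(0)$ close enough to $p^*$ satisfies
$$\|p(t)-q\|\le Ce^{-ct}\|p(0)-p^*\|,\qquad t\ge0,$$
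for some $q$ congruent to $p^*$.

### 2.2 The edge matrix

From now on, $R$ and $\overrightarrow R$ without an argument are evaluated at $p^*$. The *edge matrix* is
$$M=R\,\overrightarrow R^{\top}.$$
The following criterion is a case of Theorem II.7 of Theran et al. (2026). We include a short proof.

**Lemma 1 (Spectral criterion).** Let Assumption 1 hold. Then (1) is stable at $p^*$ if and only if $MK$ has $N$ eigenvalues with positive real part.

*Proof.* Let the columns of $P$ be an orthonormal basis of $\mathrm{Im}\,R$. Since $\mathrm{Im}\,MK\subseteq\mathrm{Im}\,R$, the condition says that $-P^\top MKP$ is Hurwitz.

Put $x=P^\top(F(p)-m^*)$. The map $F$ has constant rank near $p^*$, so there $F(p)-m^*=Px+O(\|x\|^2)$. Hence
$$\dot x=-2P^\top MKP\,x+O(\|p-p^*\|\,\|x\|),\qquad \|\dot p\|=O(\|x\|).$$
In the Hurwitz case, a quadratic Lyapunov function gives $\|x(t)\|\le C_1e^{-ct}\|x(0)\|$ while $p$ stays in a small ball about $p^*$. The path traced during this time has length $O(\|p(0)-p^*\|)$, so a solution starting close enough never leaves the ball. It converges at the required rate to some $q$ with $F(q)=m^*$, and $q$ is congruent to $p^*$ by rigidity.

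Conversely, stability gives $\|F(p(t))-m^*\|\le C_2e^{-ct}\|p(0)-p^*\|$. Differentiating with respect to $p(0)$ at $p^*$ gives $\|2e^{-2tMK}R\|\le C_2e^{-ct}$. So $-MK$ is Hurwitz on $\mathrm{Im}\,R$. ∎

Our gains come from the classical scaling argument of Fisher and Fuller (1958), which also underlies Yu et al. (2009). We need an explicit version that allows redundant edges.

**Lemma 2 (Gains from minors).** Number the edges $1,\dots,|\mathcal E|$, and suppose that the leading principal minors $\Delta_0=1,\Delta_1,\dots,\Delta_N$ of $M$ are positive. Put $\Lambda=\prod_e(1+\sum_f|M_{ef}|)$. If
$$k_e=\theta^{2e-1},\qquad 0<\theta<\min_{0\le j\le N}\Delta_j/\Lambda,\tag{3}$$
then $MK$ has $N$ distinct positive eigenvalues.

*Proof.* Write $M_{SS}$ for the principal submatrix on $S\subseteq\mathcal E$, and expand
$$\phi(t)=\det(I-tMK)=\sum_{S}(-t)^{|S|}\det M_{SS}\prod_{e\in S}\theta^{2e-1}.$$
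At $t=\theta^{-2j}$, the exponent of $\theta$ in the term $S$ is an integer that is at least $(|S|-j)^2-j^2$. It equals $-j^2$ only for $S=\{1,\dots,j\}$. Hadamard's inequality gives $\sum_S|\det M_{SS}|\le\Lambda$, and $\theta<1$. Therefore
$$\big|\theta^{j^2}\phi(\theta^{-2j})-(-1)^j\Delta_j\big|\le\theta\Lambda<\Delta_j,\qquad j=0,\dots,N.$$
So $\phi$ has $N$ distinct positive roots, and their reciprocals are eigenvalues of $MK$. ∎

## 3. From Rigidity to a Stabilizing Orientation

### 3.1 Local exponential stability

Our main result is the directed counterpart of the theorem of Krick et al. (2009).

**Theorem 1 (Rigidity suffices).** Let $d\le3$ and let $p^*$ be a regular configuration. There are an orientation of $\mathcal G$ and positive gains for which (1) is stable at $p^*$ if and only if $\mathcal G$ is $d$-rigid.

In that case, they can be chosen so that the $N$ nonzero eigenvalues of the linearization are real and distinct. They can be computed from $(\mathcal G,p^*)$ with a number of arithmetic operations and comparisons that is polynomial in $n$. △

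The proof is in Section 3.3. The theorem requires no genericity beyond Assumption 1 and no inductive construction of $\mathcal G$.

Theorem 1 also bears on the compensation of sensor mismatches. The estimators of García de Marina et al. (2015) and García de Marina (2026) need one estimating agent per edge, chosen so that the directed law run by the other endpoints is stable. Those papers construct such choices for special families, such as formations built by vertex additions. When the edge weights may be designed, Theorem 1 provides a choice for every infinitesimally rigid target with $d\le3$.

### 3.2 A family of constraint systems

By Lemma 2, we need an orientation that makes a chain of principal minors of $M$ positive. Our induction leaves the class of frameworks, so we enlarge that class.

**Definition 1.** A *constraint system* consists of a finite set $V$ of agents, a finite-dimensional Euclidean space $X_i$ for each $i\in V$, and a linearly independent family of *rows*
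$$r_e=(r_e(i))_{i\in V}\in\bigoplus_{i\in V}X_i,\qquad e\in E.$$
The *support* of $r_e$ is $\{i:r_e(i)\ne0\}$. An *assignment* is a map $\tau:E\to V$, and its matrix is
$$M^\tau_{ef}=\big\langle r_e(\tau(f)),\,r_f(\tau(f))\big\rangle.\tag{4}$$
The assignment is *good* if $M^\tau$ is nested positive.

A good assignment sends each row to an agent in its support, because $M^\tau$ has no zero column.

**Example 1 (Frameworks).** Independent rows of $R$ form a constraint system with $X_i=\mathbb R^d$. A good assignment orients the corresponding edges, with $\tau(e)$ as the tail of $e$. The matrix $M^\tau$ is then the corresponding principal submatrix of $M$. ◊

**Theorem 2 (Good assignments).** A constraint system has a good assignment in each of the following cases.

(a) Every $X_i$ has dimension at most two.

(b) Every $X_i$ is a subspace of $\mathbb R^3$, and every row is supported on at most two agents. Moreover, $r_e(i)+r_e(j)=0$ whenever the support of $r_e$ consists of two agents $i,j$ with $X_i=X_j=\mathbb R^3$. △

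Case (a) places no restriction on the supports. It therefore also applies to independent linearized angle, area or mixed constraints among planar agents.

### 3.3 Proofs of Theorems 1 and 2

Under (3), rows early in the ordering have large gains and rows late in the ordering have small ones. We build the ordering from both ends.

#### Selecting two constraints

If $W$ is a matrix with columns $w_e$, $e\in E$, then $W_S$ denotes the submatrix with the columns in $S$.

**Lemma 3 (Selection).** Let $\ell\le2$, and let $Z,W\in\mathbb R^{\ell\times E}$ satisfy $ZW^\top\succ0$. Then there is a set $S\subseteq E$ of size $\ell$ such that $W_S$ is invertible and $W_S^{-1}Z_S$ is nested positive.

*Proof.* The case $\ell=0$ is empty. If $\ell=1$, then $\sum_e z_ew_e>0$, and any positive term will do.

Let $\ell=2$, and define binary quadratic forms
$$q_e(x)=[x,z_e]\,[x,w_e].$$
It suffices to find $e,f$ with
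$$q_e(w_f)>0\quad\text{and}\quad q_f(z_e)>0.\tag{5}$$
Indeed, (5) says that $[w_e,w_f]$, $[z_e,w_f]$ and $[z_e,z_f]$ are nonzero and have the same sign. By Cramer's rule, the leading principal minors of $W_S^{-1}Z_S$ for $S=(e,f)$ are
$$\frac{[z_e,w_f]}{[w_e,w_f]}\quad\text{and}\quad\frac{[z_e,z_f]}{[w_e,w_f]}.$$

View the real projective line as an oriented circle, and let $J_e$ be the subset on which $q_e>0$. If $J_e$ is nonempty, it is an open arc whose endpoints are the directions of $z_e$ and $w_e$. The two endpoints may coincide. Condition (5) reads $w_f\in J_e$ and $z_e\in J_f$.

If $x^\perp$ is the quarter turn of $x$, then $\sum_eq_e(x)=(x^\perp)^\top ZW^\top x^\perp$. So $\sum_e q_e$ is positive definite. The space of binary quadratic forms has dimension three. By Carathéodory's theorem for cones, $\sum_e q_e$ is a nonnegative combination of at most three of the $q_e$. Hence at most three of the arcs cover the circle. Take a minimal subcover of these. It has two or three members, since no arc contains its own endpoints.

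If it has two members $J_e,J_f$, then each contains the endpoints of the other, and (5) holds.

Suppose it has three members. By minimality, each contains a point that lies in neither of the others. Label the arcs $J_a$ and these points $x_a$ by $a\in\mathbb Z/3$, so that the points are in cyclic order. The arc $J_{a+2}$ contains $x_{a+2}$ and misses $x_a$ and $x_{a+1}$. It therefore misses the closed arc from $x_a$ to $x_{a+1}$. This closed arc contains the terminal endpoint of $J_a$ and the initial endpoint of $J_{a+1}$, and it is covered by $J_a\cup J_{a+1}$. Consequently:

- the terminal endpoint of $J_a$ lies in $J_{a+1}$;
- the initial endpoint of $J_{a+1}$ lies in $J_a$.

Call $J_a$ *forward* if it runs from $w_a$ to $z_a$, and *backward* otherwise. Since three is odd, two cyclically consecutive arcs $J_a,J_{a+1}$ have the same type. If both are forward, then $z_a\in J_{a+1}$ and $w_{a+1}\in J_a$, so (5) holds with $(e,f)=(a,a+1)$. If both are backward, it holds with $(e,f)=(a+1,a)$. ∎

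The case $\ell=1$ is the familiar rule of pairing on a positive relative gain (Bristol, 1966).

#### Removing a slow agent

Let $R_j$ be the matrix whose rows are the vectors $r_e(j)$, in orthonormal coordinates on $X_j$. For an agent $i$, put
$$\mathcal W_i=\{\omega\in\mathbb R^E:\ \omega^\top R_j=0\text{ for all }j\ne i\}.$$
These are the combinations of constraints that only agent $i$ can influence. The rows are independent, so $\omega\mapsto\omega^\top R_i$ is injective on $\mathcal W_i$. In particular,
$$\dim\mathcal W_i\le\dim X_i.\tag{6}$$

**Lemma 4 (Slow step).** Suppose $\dim\mathcal W_i\le2$. Then there is a set $S\subseteq E$ with the following two properties. Deleting agent $i$ and the rows in $S$ leaves a constraint system. Every good assignment of that system extends to a good assignment of the original one by sending $S$ to $i$.

*Proof.* Let the rows of $W$ be a basis of $\mathcal W_i$, and put $Z=WR_iR_i^\top$. By the injectivity above,
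$$ZW^\top=(WR_i)(WR_i)^\top\succ0.$$
Choose $S$ by Lemma 3, and let $B=E\setminus S$. Since $W_S$ is invertible, no nonzero element of $\mathcal W_i$ is supported on $B$. Thus the rows in $B$ remain independent after agent $i$ is deleted.

Let $\sigma:B\to V\setminus\{i\}$ be good, and let $\tau$ be its extension. Column $f$ of $M^\tau$ is column $f$ of $R_{\tau(f)}R_{\tau(f)}^\top$. Multiplying it by $W$ gives $0$ if $f\in B$, and $z_f$ if $f\in S$. Listing $B$ before $S$, we obtain
$$\begin{pmatrix}I&0\\ W_S^{-1}W_B&I\end{pmatrix}M^\tau=\begin{pmatrix}M^\sigma&*\\0&W_S^{-1}Z_S\end{pmatrix}.\tag{7}$$
Order $B$ and $S$ so that both diagonal blocks on the right have positive leading principal minors. The first factor on the left is unit lower triangular, so it preserves leading principal minors. Hence $\tau$ is good. ∎

The lower right block of (7) does not depend on $\sigma$. This is why the edges of the slowest agent can be chosen before anything is known about the rest of the orientation.

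#### Removing a fast constraint

**Lemma 5 (Fast step).** Suppose $r_e$ has support $\{i\}$. Delete this row, replace $X_i$ by the orthogonal complement $X_i'$ of $r_e(i)$ in $X_i$, and project each remaining $r_f(i)$ orthogonally onto $X_i'$. The result is a constraint system. Every good assignment of it extends to a good assignment of the original one by sending $e$ to $i$.

*Proof.* The new rows are $r_f'=r_f-c_fr_e$, where $c_f=\langle r_f,r_e\rangle/\|r_e\|^2$. They are therefore independent.

Let $\sigma$ be good for the new system, and let $\tau$ be its extension. List $e$ first, followed by an ordering that makes the leading principal minors of $M^\sigma$ positive. For each $f\neq e$, subtract $c_f$ times row $e$ of $M^\tau$ from row $f$. This preserves leading principal minors, and the $(f,g)$ entry becomes
$$\langle r'_f(\tau(g)),\,r_g(\tau(g))\rangle.$$
Since $r_f'(i)\perp r_e(i)$, this entry is $0$ for $g=e$ and is $M^\sigma_{fg}$ otherwise. The resulting matrix is block triangular, with diagonal blocks $\|r_e\|^2$ and $M^\sigma$. ∎

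#### The induction

*Proof of Theorem 2.* Both steps preserve hypothesis (a). They also preserve (b): supports can only shrink, and a row that is afterwards supported on two three-dimensional agents has not been changed.

We use induction on $|V|+|E|$. The case $E=\emptyset$ is trivial. Otherwise it suffices to show that one of the two steps applies.

1. If some $X_i$ has dimension at most two, the slow step applies by (6). This settles case (a).
2. If all $X_i$ equal $\mathbb R^3$ and some row is supported on one agent, the fast step applies.
3. In the remaining case, (b) gives $\sum_jr_e(j)=0$ for every row. Fix any agent $i$. A combination of rows that vanishes at all other agents then vanishes at $i$ as well. By independence, $\mathcal W_i=0$, and the slow step applies. ∎

For a framework in space, the two steps feed each other. When a slow agent is removed, the edges it did not select become constraints on single neighbors. A neighbor that takes such an edge as a fast constraint has two dimensions left, and Lemma 3 then applies to it.

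*Proof of Theorem 1.* If $\mathcal G$ is not $d$-rigid, then arbitrarily close to $p^*$ there are configurations $q$ with $F(q)=m^*$ that are not congruent to $p^*$. They are equilibria of (2) for every orientation and all gains, so stability fails.

Suppose $\mathcal G$ is $d$-rigid. Then Assumption 1 holds, and we choose $N$ independent rows of $R$. They form a constraint system satisfying (a) if $d\le2$ and (b) if $d=3$. Theorem 2 and Example 1 give an orientation and an ordering of these edges with $\Delta_1,\dots,\Delta_N>0$.

Orient the other edges arbitrarily, list them last, and use the gains (3). By Lemma 2, $MK$ has $N$ distinct positive eigenvalues. By Lemma 1, the controller is stable. The Jacobian $-2\overrightarrow R^\top KR$ of (2) has the same nonzero eigenvalues as $-2MK$.

The induction takes at most $n+N$ steps. Each needs either a projection, or a kernel computation and a search through at most $N^2$ candidates for $S$. The gains (3) need $N$ determinants and the product $\Lambda$. The operation count is therefore polynomial. ∎

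## 4. Examples and Sharpness

### Both the gains and the orientation must be designed

**Theorem 3 (Neither freedom can be dropped).** There is a minimally $2$-rigid graph on $15$ vertices with the following properties.

(a) On a nonempty open set of regular targets, no orientation is stable with unit gains.

(b) For every orientation, there is a nonempty open set of regular targets at which no positive gains make (1) stable. △

*Proof.* We start with one triangle $1,2,3$, in which each vertex $a$ is joined to a fixed vertex $a'$ at $p_a+\pi_a$. Take $\varepsilon=1/50$ and
$$p_1=(0,0),\quad p_2=(1,0),\quad p_3=(0,1),$$
$$\pi_1=(2,1),\quad \pi_2=\varepsilon(4,1),\quad \pi_3=(1,1).$$
Orient the edges $a\to a'$, and orient the triangle cyclically. Let $a^+$ be the successor of $a$. Let $x_a$ and $y_a$ be the triangle edge vectors, head minus tail, that enter and leave $a$. With unit gains, the $6\times6$ block $A$ of $\overrightarrow R^\top R$ belonging to the triangle acts by
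$$(Av)_a=(y_ay_a^\top+\pi_a\pi_a^\top)v_a-y_ay_a^\top v_{a^+}.$$
The off-diagonal blocks have rank one and form a single cycle. The matrix determinant lemma gives
$$\chi(s):=\det(sI+A)=\prod_a\alpha_a(s)-\prod_a\beta_a(s),$$
where
$$\alpha_a=s^2+(\|y_a\|^2+\|\pi_a\|^2)s+[\pi_a,y_a]^2,\qquad \beta_a=\langle x_a,y_a\rangle s+[\pi_a,x_a][\pi_a,y_a].$$

For the cycle $1\to2\to3\to1$, this is
$$\chi(s)=(s^2+6s+1)\big(s^2+(2+17\varepsilon^2)s+25\varepsilon^2\big)(s^2+3s+1)-2(s+5\varepsilon^2)(s+2).$$
At $s=1/20$, the first product is less than $0.17$ and the second is $0.2132$. So $\chi$ has a positive root, and $A$ has a negative eigenvalue.

For the reverse cycle, $\det A=\chi(0)=16\varepsilon^2-20\varepsilon^2<0$. With gains, the block factors as $\overrightarrow R_0^\top K_0R_0$, where all three factors are $6\times6$. Its determinant therefore stays negative, and it has a negative eigenvalue for all positive gains. We also see that $R_0$ is invertible.

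Now let $\mathcal G$ consist of the triangle $1'2'3'$ and four disjoint copies of the triangle $123$, each attached by its three edges $aa'$. There are $15$ vertices and $27$ edges. Place all four copies as above. The points $1',2',3'$ are not collinear and $R_0$ is invertible, so $\mathrm{rk}\,R=27$.

If an orientation has an out-degree above two, then $\mathrm{rk}\,\overrightarrow R<27$, and Lemma 1 excludes stability at every regular target. Otherwise, the out-degrees fall short of two by a total of $30-27=3$. So in one of the four copies, all out-degrees equal two. All six edges meeting that copy have their tails in it, and its triangle is cyclic. Since no edge enters the copy, $\overrightarrow R^\top KR$ is block triangular, and one of its diagonal blocks is of the kind just computed.

With unit gains, this block has a negative eigenvalue for either cycle. The $27\times27$ matrix $M$ shares that eigenvalue, which gives (a) at this target.

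For (b), exchange the positions of $2$ and $3$ in every copy, and those of $2'$ and $3'$, if necessary. The distinguished copy then carries the reverse cycle, and no positive gains give stability.

The rank condition and the finitely many strict inequalities used above persist under small changes of the target. This gives the open sets. ∎

### The selection lemma stops at two

**Example 2.** Let $b_1,b_2,b_3$ be the standard basis of $\mathbb R^3$, with indices modulo three. Consider the six pairs
$$z_a^\pm=b_a\pm2b_{a+1},\qquad w_a^\pm=3b_a\mp b_{a+1}.$$
They satisfy $ZW^\top=2I$. For $W_S^{-1}Z_S$ to be nested positive, we must be able to replace the columns of $W_S$ by those of $Z_S$, one at a time, keeping the determinant nonzero and of constant sign.

Suppose $S$ has one pair for each $a$, and let $\sigma$ be the product of their signs. In any order of replacement, the determinants are
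$$27-\sigma,\quad 9+2\sigma,\quad 3-4\sigma,\quad 1+8\sigma.$$
The last two have opposite signs.

Otherwise, $S$ contains both pairs for some $a$. The determinant is then the product of their $2\times2$ determinant and one coordinate of the third column. Each replacement changes only one factor, and the first factor must pass from $6$ to $-4$.

So Lemma 3 is false for $\ell=3$. This is why the proof in space uses the fast step. ◊

## 5. From Admissibility to Stable Targets

Theorem 1 starts from a target and finds an orientation. We now start from an orientation and look for a target.

For a minimally rigid graph, the definitions of Theran et al. (2025) read as follows. An orientation is *algebraically admissible* if $M$ is invertible at generic targets. It is *dynamically admissible* if, at generic targets, $M$ has no eigenvalue on the imaginary axis. Both conditions are necessary for a stable target to exist with unit gains. For minimally rigid graphs in the plane, they are also sufficient.

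**Theorem 4 (Admissibility is sufficient).** For an orientation of a minimally $2$-rigid graph, the following are equivalent.

(i) Every out-degree is at most two.

(ii) On a nonempty open set of regular targets, (1) is stable for all positive gains.

(iii) At some regular target, (1) is stable with unit gains.

(iv) The orientation is dynamically admissible.

(v) The orientation is algebraically admissible. △

The proof uses the branching theorem of Edmonds (1973): if at least two arcs leave every nonempty vertex set that avoids a root $\rho$, then there are two arc-disjoint spanning trees directed toward $\rho$. The idea of drawing the edges of each tree in one direction comes from the proof of Laman's theorem by Tay (1993).

*Proof.* The implications (ii)⇒(iii) and (iv)⇒(v) are immediate. If (v) holds, then $\overrightarrow R$ has independent rows at some target, which gives (i).

The implication (iii)⇒(iv) is in Theran et al. (2025, 2026). Indeed, the integer polynomial $\det(M\otimes I+I\otimes M)$ is nonzero at a stable target, and it vanishes whenever $M$ has an eigenvalue on the imaginary axis.

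It remains to prove (i)⇒(ii). Write $\mathcal E(Y)$ for the set of edges inside $Y\subseteq\mathcal V$. Minimal rigidity gives $|\mathcal E(Y)|\le2|Y|-3$ whenever $|Y|\ge2$.

*Coloring.* Add a root $\rho$, and add arcs to $\rho$ until each original vertex has out-degree two. The number of arcs leaving a nonempty $Y\subseteq\mathcal V$ is $2|Y|-|\mathcal E(Y)|\ge2$. Edmonds' theorem gives two trees, which together use all $2n$ arcs. Color each edge of $\mathcal G$ with $1$ or $2$ according to its tree. Neither color contains a directed cycle, and no vertex has two outgoing edges of the same color.

*Placement.* Fix $\gamma>0$. We claim that every $Y\subseteq\mathcal V$ can be placed so that each edge of $\mathcal E(Y)$ has nonzero length and lies within angle $\gamma$ of the coordinate axis of its color. This is clear for $|Y|=1$. For $|Y|\ge2$, some color, say $2$, has at most $|Y|-2$ edges in $Y$. So $Y$ splits into two nonempty parts joined only by edges of color $1$. Place both parts by induction, and translate one of them far along the first axis. This proves the claim.

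*Stability.* Apply the claim to $\mathcal V$, and let $L$ be the diagonal matrix of edge lengths. Along a suitable sequence $\gamma\to0$, the unit edge vectors converge to signed coordinate vectors. Then $L^{-1}ML^{-1}$ converges to a matrix $M_0$ with unit diagonal.

An off-diagonal entry $(e,f)$ of $M_0$ can be nonzero only if $e$ and $f$ have the same color and the tail of $f$ is an endpoint of $e$. By the coloring, that endpoint is the head of $e$. There are no monochromatic directed cycles, so $M_0$ is triangular in a suitable ordering.

Hence some positive diagonal matrix $D$ makes $DM_0D^{-1}$ as close to $I$ as we wish. With $Q=D^2$, we get $QM_0+M_0^\top Q\succ0$. The same inequality holds for $L^{-1}ML^{-1}$ far enough along the sequence. Multiplying by $L$ on both sides gives
$$QM+M^\top Q\succ0.$$
This holds on an open set of targets. There $M$ is invertible, so Assumption 1 holds. For every positive diagonal $K$,
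$$(KQ)(MK)+(MK)^\top(KQ)=K(QM+M^\top Q)K\succ0.$$
Lyapunov's theorem and Lemma 1 now give (ii). ∎

For minimally $2$-rigid graphs, condition (i) is persistence (Hendrickx et al., 2007). In this class, persistence therefore says exactly that some regular target is stable. By Theorem 3(b), it does not imply that every regular target can be stabilized with positive gains.

## 6. Further Directions

We do not know whether Theorem 1 holds for $d\ge4$. Example 2 obstructs our induction there, but it is not a counterexample to the statement.

The gains (3) span many orders of magnitude, and we give no estimate of the region of attraction. It would be useful to know how large a spread of gains is unavoidable, and whether the agents can find the orientation by a distributed procedure.

Finally, we have not decided whether an admissible orientation always has a stable target with unit gains when the graph has redundant edges, or when $d\ge3$.
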